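\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}

\title{On the Star Discrepancy of Scrambled Nets in High Dimension: Validity and Failure of the Monte Carlo Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent random points in $[0,1)^d$, and suitably negatively dependent ones, have star discrepancy $O(\sqrt{d/N})$. We show that this bound is false for scrambled $(0,m,d)$-nets in base $b$, where $N=b^m$. With high probability, scrambled Faure nets of a suitable size exceed it by a factor exponential in $d$.

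On the other hand, if $b\ge d^7$ and $m\le c\log b/\log\log b$, then every scrambled $(0,m,d)$-net has expected star discrepancy at most $C\sqrt{m2^{-m}}\sqrt{d/N}$. For digital nets with $d^7\le b\le d^{O(1)}$ and $m\le cd$, this locates the transition at $m\asymp\log d/\log\log d$. The upper bound holds although negative dependence fails: for fixed $d>m\ge2$ and large $b$, a scrambled digital $(0,m,d)$-net is $\gamma$-negatively dependent only if $\gamma$ is exponential in $N$.
\end{abstract}

\section{Introduction}

Monte Carlo (MC) sampling approximates an integral over $[0,1)^d$ by the average of the integrand over $N$ independent uniform points. For any point set $\cP=(p_\nu)_{\nu=1}^N$ we denote the error of this rule and the star discrepancy by
\[
\Delta_{\cP}(g)=\frac1N\sum_{\nu=1}^N g(p_\nu)-\int_{[0,1)^d}g(y)\,dy,
\qquad
D_N^*(\cP)=\sup_{x\in[0,1]^d}|\Delta_{\cP}(\one_{[0,x)})|.
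\]
MC points satisfy
\begin{equation}\label{MC}
\E D_N^*(\cP)\le C\sqrt{d/N}
\end{equation}
with an absolute constant \cite{Ais11,HNWW01}, and for $N\ge d$ this is their exact order \cite{Doe14}. Randomized quasi-Monte Carlo points are much better as $N\to\infty$, but the classical estimates improve on \eqref{MC} only when $N$ is at least exponential in $d$. One therefore wants to know which of these point sets also satisfy \eqref{MC}.

Gnewuch and Hebbinghaus \cite{GH21} deduced \eqref{MC} from a negative dependence property of the joint law of all points, and verified this property for Latin hypercube samples. Wnuk, Gnewuch and Hebbinghaus \cite{WGH20} gave further bounds and examples, and compared this property with the pairwise notions used for variance reduction. For Owen's scrambled $(0,m,d)$-nets their list records only pairwise negative dependence, a result of \cite{WLD21}. Doerr and Gnewuch \cite{DG21} then showed that for a scrambled $(0,2,3)$-net in base $2$ the dependence parameter $\gamma$, taken over differences of anchored boxes, is at least $(4/3)^3$. This does not exclude \eqref{MC}, for which $\gamma=e^{O(d)}$ suffices. Indeed \eqref{MC} looks plausible: it holds for $m=1$, which is Latin hypercube sampling, and for $b\ge d$ the variance of a scrambled $(0,m,d)$-net in base $b$ never exceeds $e$ times that of MC \cite{Owe97}.

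We show that \eqref{MC} is nevertheless false for scrambled nets in general, and that in a certain range it is true with room to spare. Let $N=b^m$.
\begin{itemize}
\item For a scrambled digital net with $b\ge\log d$ and $m\le cd$, with high probability
\[
D_N^*(\cP)\ge\frac{(c\log(d/m))^{m/2}}{2b\sqrt N}
\]
(Theorem~\ref{lower}). For Faure nets this can exceed \eqref{MC} by a factor exponential in $d$. Scrambled Halton points obey a similar bound in expectation (Theorem~\ref{halton}).
\item For every scrambled $(0,m,d)$-net with $b\ge d^2$, with high probability $D_N^*(\cP)\le(C\log^4N)^m\sqrt{d/N}$ (Theorem~\ref{crude}).
\item If $b\ge d^7$ and $m\le c\log b/\log\log b$, then $\E D_N^*(\cP)\le C\sqrt{m2^{-m}}\sqrt{d/N}$ for every scrambled $(0,m,d)$-net (Theorem~\ref{sharp}).
\item For fixed $d>m\ge2$ and $b\to\infty$, the parameter $\gamma$ of a scrambled digital $(0,m,d)$-net grows exponentially in $N$, already for anchored boxes (Proposition~\ref{gamma}).
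\end{itemize}
Thus, for $d^7\le b\le d^{O(1)}$, a scrambled Faure net first gains on MC as $m$ grows. Once $m$ exceeds a multiple of $\log d/\log\log d$, it is worse than MC by a factor exponential in $m$, at least up to $m=cd$.

Two limitations should be stated. In the smallest bases $b\approx d$ the lower bound applies, but our upper bound covers only projections onto at most $\sqrt b$ coordinates. Whether \eqref{MC} holds in these bases for fixed $m\ge2$ is not decided here. Moreover, the constants in the lower bounds are small, so we make no claim about the sample sizes used in practice.

The lower bounds come from unusually large Fourier coefficients of the scrambling permutations. We align them with a word of the dual code by a replacement argument of the kind used by McDiarmid \cite{McD81}. For the upper bounds we apply a matrix concentration inequality repeatedly to flattenings of a tensor of local discrepancies. Iterating over flattenings is a known way to bound matrix-valued chaoses \cite{BLNH25,HP93}. The additional point here is that the supremum over boxes is paid for with a weak variance, which may be estimated through either the rows or the columns. Alternating between the two keeps both sides within the strength of the net, so that the factor $\sqrt d$ is lost once rather than $m$ times.

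Section~\ref{S2} recalls the facts we need about nets and negative dependence. Section~\ref{S3} proves the upper bounds and Section~\ref{S4} the lower bounds. In Section~\ref{S5} we compare the results with MC sampling and with negative dependence.

We close with some notation. Throughout, $d\ge2$, $m\ge1$, $[d]=\{1,\dots,d\}$ and $\Z_b=\{0,\dots,b-1\}$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For $x\in[0,1]^d$ and $A\subseteq[d]$ put
\[
t_i=1-x_i,\quad \phi_i(y)=\one\{y_i<x_i\},\quad
\phi_A=\prod_{i\in A}\phi_i,\quad x_A=\prod_{i\in A}x_i,\quad \phi^x=\one_{[0,x)}.
\]
We call $x$ a \emph{grid point} if $bx\in\Z^d$.

\section{Review of Scrambled Nets and Negative Dependence}\label{S2}

\subsection{Scrambled Nets and Their Subnets}

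An elementary interval in base $b$ is a box $\prod_i[k_ib^{-j_i},(k_i+1)b^{-j_i})\subseteq[0,1)^d$ with integers $j_i,k_i\ge0$. A \emph{$(0,m,d)$-net} has exactly one point in each elementary interval of volume $b^{-m}$. In particular, it integrates exactly every function of the first digits of at most $m$ coordinates.

\emph{Scrambling} always means nested uniform scrambling \cite{Owe95}. Each digit of the $i$th coordinate is mapped by a uniformly random permutation of $\Z_b$, indexed by $i$ and by the preceding unscrambled digits. All these permutations are independent. We write $\sigma_i$ for the one acting on the first digit of coordinate $i$. A scrambled net is almost surely a net, and we label its points in uniformly random order.

Fix $0\le n\le m$ and an elementary interval of volume $b^{n-m}$. Scrambling carries the $b^n$ points of the original net in this interval into an interval of the same shape. Rescaling the latter to $[0,1)^d$ gives a scrambled $(0,n,d)$-net $\cQ$, which we call a \emph{subnet of order $n$}. If $n\ge1$, the \emph{children} of $\cQ$ are the subnets of order $n-1$ obtained by prescribing one more digit of one coordinate. There are at most $(m+1)(db)^m$ subnets.

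In a \emph{digital net} over $\F_b$ the points are indexed by $z\in\F_b^m$. After identifying digits with field elements, the first digit of coordinate $i$ is $\langle\mathbf c_i,z\rangle$ for a fixed $\mathbf c_i\in\F_b^m$. We use no other property of digital nets. The constructions of Faure and Niederreiter give digital $(0,m,d)$-nets for all $m$ and all prime powers $b\ge d$, see \cite{Fau82,Nie92}.

We need Owen's variance bound \cite{Owe97}. A scrambled $(0,m,d)$-net with $b\ge d$ satisfies
\begin{equation}\label{owen}
\E\,\Delta_{\cP}(g)^2\le\frac eN\,\|g\|_{L^2}^2\qquad\text{for all }g\in L^2([0,1)^d).
\end{equation}

\subsection{Negative Dependence and Covers}

Let $\mathcal C_0^d$ be the family of boxes $[0,x)$, $x\in[0,1]^d$. An exchangeable family of uniformly distributed points is \emph{$\mathcal C_0^d$-$\gamma$-negatively dependent} if
\[
\Prob(p_1,\dots,p_k\in Q)\le\gamma\,\Prob(p_1\in Q)^k
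\]
for all $k\le N$, whenever $Q$ or its complement belongs to $\mathcal C_0^d$. In this case \cite[Theorem~2.2]{WGH20} gives
\begin{equation}\label{hoeff}
\Prob\big(|\Delta_{\cP}(\phi^x)|\ge\delta\big)\le2\gamma e^{-2N\delta^2}\qquad\text{for all $x$ and }\delta>0.
\end{equation}

We also use the bound on $\delta$-covers from \cite{Gne08}, see \cite[Theorem~3.2]{WGH20}. It implies that for $0<\delta\le1$ any family of functions $\phi^x$ with mutual $L^1$-distances at least $\delta$ has at most $(C/\delta)^d$ members.

\section{New Probabilistic Upper Discrepancy Bounds}\label{S3}

In this section $\cP$ is a scrambled $(0,m,d)$-net in base $b\ge d$, not necessarily digital. We put $N=b^m$ and $\ell=\log N$.

\subsection{A Bound with a Logarithmic Factor per Digit}

\begin{theorem}\label{crude}
Let $b\ge d$. With probability at least $1-1/N$, every projection of $\cP$ onto at most $\sqrt b$ coordinates has star discrepancy at most
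\[
(C\log^4N)^m\sqrt{d/N}.
\]
If $b\ge d^2$, this is a bound for $D_N^*(\cP)$.
\end{theorem}

The proof needs three lemmas. The first combines standard inequalities.

\begin{lemma}\label{matrix}
Let $S$ be finite, and let $M_{j,a}$, $j\in S$, $a\in\Z_b$, be real $n_1\times n_2$ matrices with $\sum_aM_{j,a}=0$ for each $j$. Let $I_j\subseteq\Z_b$ be independent uniformly random sets of prescribed sizes $t_jb$, and let $Z=\sum_j\sum_{a\in I_j}M_{j,a}$. Put $L=\log(n_1+n_2)$, $R=\max\|M_{j,a}\|$, and
\begin{align*}
\alpha^2&=\sum_jt_j\max\Big\{\Big\|\sum_aM_{j,a}M_{j,a}^\top\Big\|,\Big\|\sum_aM_{j,a}^\top M_{j,a}\Big\|\Big\},\\
\beta^2&=\sup_{\|w\|=\|w'\|=1}\sum_{j,a}t_j\langle w,M_{j,a}w'\rangle^2.
\end{align*}
Then for every $H\ge L$,
\[
\Prob\big(\|Z\|>C(\alpha\sqrt L+\beta\sqrt H+RH)\big)\le e^{-H}.
\]
\end{lemma}

\begin{proof}
Let $Z'$ be the sum obtained by sampling with replacement. Hoeffding's comparison \cite[Theorem~4]{Hoe63}, whose proof applies unchanged to vectors, gives $\E\Phi(Z)\le\E\Phi(Z')$ for convex $\Phi$. The summands of $Z'$ are independent and centered. The matrix Bernstein inequality \cite[Theorem~6.1.1]{Tro15} yields $\mu:=\E\|Z'\|\le\alpha\sqrt{2L}+RL/3$. Regard $\|Z'\|$ as the supremum of $\langle w,Z'w'\rangle$ over unit vectors. Talagrand's inequality, in the form of \cite[Theorem~1.1]{KR05}, then gives
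\[
\log\E e^{\theta\|Z'\|}\le\theta\mu+C\theta^2(\beta^2+2R\mu),\qquad 0\le\theta\le1/R.
\]
The same bound holds for $Z$. Apply Markov's inequality with $\theta=\min\{1/R,(H/(\beta^2+2R\mu))^{1/2}\}$ and use $\sqrt{R\mu H}\le\mu+RH$.
\end{proof}

We now introduce the matrices to which the lemma will be applied. Let $\cQ$ be a subnet of order $n$, with first-digit permutations $\sigma_i$. A \emph{letter} is a pair $(i,a)\in[d]\times\Z_b$, and $i$ is its coordinate. Put
\[
\psi_{i,a}(y)=\one\{\lfloor by_i\rfloor=\sigma_i(a)\}-1/b.
\]
The value of $\psi_{i,a}$ at a point of $\cQ$ is determined by the unscrambled point, so it is not random. We have $\sum_a\psi_{i,a}=0$, and for grid points $x$,
\begin{equation}\label{expand}
\phi_i-x_i=-\sum_{a:\ \sigma_i(a)\ge bx_i}\psi_{i,a}.
\end{equation}

\begin{definition}
A \emph{pattern} is a triple $\pi=(u,v,f)$ with disjoint $u,v\subseteq[d]$ and an integer $f\ge0$. Its size is $|\pi|=|u|+|v|+f$. A \emph{row} of $\pi$ consists of one letter for each coordinate in $u$ and a sequence of $\lceil f/2\rceil$ arbitrary letters, called free. A \emph{column} consists of one letter for each coordinate in $v$ and a sequence of $\lfloor f/2\rfloor$ free letters.

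Let $A\subseteq[d]\setminus(u\cup v)$ and let $g$ be bounded. The matrix $T^A_{\cQ,\pi}(g)$ has the entries
\[
\Delta_{\cQ}\Big(g\prod\psi_{i,a}\Big),
\]
where the product runs over all letters of the row and the column, provided their coordinates are distinct and lie outside $A$. All other entries are zero.

A pair $(A,x)$ is \emph{admissible} for $(\cQ,\pi)$ if $A\cap(u\cup v)=\emptyset$, $|A|\le\sqrt b$, $x_i=1$ for $i\notin A$, and $\sum_it_i\le\ell+m-n$. We put
\[
\Psi(\cQ,\pi)=\sup_{(A,x)\text{ admissible}}\|T^A_{\cQ,\pi}(\phi^x)\|.
\]
\end{definition}

Enlarging $A$ replaces some rows and columns by zero, and so does not increase the norm. Admissible pairs satisfy $\sum_it_i\le3\ell$. For the empty pattern the matrix is the number $\Delta_{\cQ}(g)$.

\begin{lemma}\label{terminal}
If $|u|+f\le n$ and $|v|+f\le n$, then $\Psi(\cQ,\pi)\le2\sqrt d\,m^m\,b^{-|\pi|/2}$.
\end{lemma}

\begin{proof}
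If $f\ge1$, color the coordinates outside $A\cup u\cup v$ independently and uniformly with the colors $1,\dots,f$. Number the free letters from $1$ to $f$, and keep only the rows and columns in which the coordinate of the $k$th free letter has color $k$, for every $k$. An entry allowed by the definition is kept with probability $f^{-f}$, and no other entry is ever kept. Since $f^f\le m^m$, it suffices to bound the kept submatrix by $2\sqrt d\,b^{-|\pi|/2}$ for each coloring. If $f=0$ we keep the whole matrix.

If $f$ is odd, split the rows into at most $d$ blocks according to the coordinate of their last free letter. This costs a factor $\sqrt d$. If $f$ is even, use a single block.

For unit vectors $w,w'$, the bilinear form of a block equals $\Delta_{\cQ}(\phi^xFG)$. Here $F$ is the linear combination of the row products $\prod\psi_{i,a}$ with coefficients $w$, and $G$ is formed likewise from the columns and $w'$. Two rows of a block together involve at most $|u|+f\le n$ coordinates, and two columns at most $|v|+f\le n$. Hence $\cQ$ integrates $F^2$ and $G^2$ exactly.

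With respect to Lebesgue measure, the Gram matrix of $(\psi_{i,a})_a$ is $b^{-1}$ times an orthogonal projection. Products over different sets of coordinates are orthogonal. Therefore $\|F\|_{L^2}\|G\|_{L^2}\le b^{-|\pi|/2}$. The Cauchy--Schwarz inequality, applied to the sum and to the integral, gives $|\Delta_{\cQ}(\phi^xFG)|\le2b^{-|\pi|/2}$.
\end{proof}

The \emph{successors} of $(u,v,f)$ are $(u,v,f+1)$ and, for $j\notin u\cup v$, the patterns $(u\cup\{j\},v,f)$ and $(u,v\cup\{j\},f)$. Given $(\cQ,\pi)$, let $\Psi^+$ be the maximum of $\Psi(\cQ,\pi')$ over the successors $\pi'$ of $\pi$. Let $\Psi'$ be the maximum of $\Psi(\cQ',\pi)$ over the children $\cQ'$ of $\cQ$.

\begin{lemma}\label{recursion}
There is an event $\cG$ of probability at least $1-1/N$ on which
\[
\Psi(\cQ,\pi)\le C\ell^3\max\{\Psi^+,\,b^{-1/2}\Psi'\}
\]
for all subnets $\cQ$ of order $n\ge1$ and all patterns with $|\pi|\le n$.
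\end{lemma}

\begin{proof}
Write $T^A=T^A_{\cQ,\pi}$, and let $(A,x)$ be admissible.

\emph{Step 1: Rounding.} Round the coordinates of $x$ up to multiples of $1/b$, one at a time, and call the result $x^+$. Rounding $x_i$ changes $\phi^x$ by a function supported on one slab $\{\lfloor by_i\rfloor=a\}$. After rescaling the slab, this function is the difference of two anchored boxes. Both are admissible for the corresponding child, because $\sum_jt_j$ has grown by at most $1$. Letters with coordinates outside $A$ have the same meaning in $\cQ$ and in this child. Hence
\begin{equation}\label{round}
\|T^A(\phi^{x^+}-\phi^x)\|\le2|A|\Psi'/b\le2b^{-1/2}\Psi'.
\end{equation}
The pair $(A,x^+)$ is admissible, so we may assume that $x$ is a grid point.

\emph{Step 2: Decoupling.} For $J\subseteq A$, expand $\phi_J-x_J$ as a telescoping sum and average over all orderings of $J$. This gives
\begin{equation}\label{telescope}
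\phi_J-x_J=\sum_{s=1}^{|J|}\frac1s\binom{|J|}{s}^{-1}\sum_{S\subseteq J,\,|S|=s}\phi_{J\setminus S}\,\zeta_S,
\qquad
\zeta_S=\sum_{j\in S}x_{S\setminus\{j\}}(\phi_j-x_j).
\end{equation}
Rank the coordinates in $A$ by decreasing $t_i$, and let $J_q$ consist of those with rank in $[2^q,2^{q+1})$. Then $t_j\le3\ell2^{-q}$ on $J_q$, and
\[
\phi_A-x_A=\sum_q\Big(\prod_{r<q}\phi_{J_r}\Big)(\phi_{J_q}-x_{J_q})\prod_{r>q}x_{J_r}.
\]
Inserting \eqref{telescope}, we see that $\phi_A-x_A$ is a combination of functions $\phi_B\zeta_S$ with nonnegative coefficients of total weight at most $C\ell^2$. Here $B,S\subseteq A$ are disjoint, and with $k=|B|+|S|$,
\begin{equation}\label{thin}
1\le k\le\sqrt b,\qquad t_j\le6\ell/k\quad\text{for }j\in S.
\end{equation}
Since $|\pi|\le n$, we have $T^A(1)=0$. It remains to bound $\|T^{B\cup S}(\phi_B\zeta_S)\|$ by $C\ell\max\{\Psi^+,b^{-1/2}\Psi'\}$.

\emph{Step 3: Concentration.} For $j\in S$ put
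\[
M_{j,a}=x_{S\setminus\{j\}}T^{B\cup S}(\phi_B\psi_{j,a}).
\]
These matrices depend only on $(\sigma_i)_{i\in B}$. Conditionally on these permutations, \eqref{expand} shows that $-T^{B\cup S}(\phi_B\zeta_S)$ is a sum $Z$ as in Lemma~\ref{matrix}, with $L\le C\ell$.

For given $k$, the number of choices of $\cQ$, $\pi$, $B$, $S$ and $(x_i)_{i\in B\cup S}$ is at most
\[
(m+1)(db)^m\cdot(m+1)(2d+1)^m\cdot(2d(b+1))^k\le N^{Ck}.
\]
Take $H=C_1k\ell$ with a large absolute constant $C_1$. By a union bound, the estimate of Lemma~\ref{matrix} holds for all choices and all $k$ on an event $\cG$ of probability at least $1-1/N$. We now bound its three terms.

For fixed $j$, stack the matrices $M_{j,a}$ vertically. Up to a factor in $[0,1]$ and some zero rows and columns, the result is a submatrix of $T^B_{\cQ,(u\cup\{j\},v,f)}(\phi_B)$. Stacking horizontally leads in the same way to the pattern $(u,v\cup\{j\},f)$. Thus $\alpha\le\sqrt{3\ell}\,\Psi^+$ and $\alpha\sqrt L\le C\ell\Psi^+$.

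For unit vectors $w,w'$ we have
\[
\sum_{j,a}\langle w,M_{j,a}w'\rangle^2\le\min\Big\{\sum_{j,a}\|M_{j,a}w'\|^2,\ \sum_{j,a}\|M_{j,a}^\top w\|^2\Big\}.
\]
So we may stack all the $M_{j,a}$ in the direction of our choice. We stack vertically if $f$ is even and horizontally if $f$ is odd. Up to zero rows and columns, and a scaling of rows or columns by factors in $[0,1]$, this gives a submatrix of $T^B_{\cQ,(u,v,f+1)}(\phi_B)$. Its new free letter has its coordinate in $S$, and the old ones have theirs outside $B\cup S$. By \eqref{thin}, $\beta\le\sqrt{6\ell/k}\,\Psi^+$, and so $\beta\sqrt H\le C\ell\Psi^+$.

Finally, $\psi_{j,a}$ is the indicator of a slab minus the average of the indicators of all $b$ parallel slabs. Passing to children as in Step~1 gives $R\le2\Psi'/b$. Hence $RH\le C\ell b^{-1/2}\Psi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{crude}]
Put $\Lambda=(C\ell^4)^m\sqrt d$ with $C$ sufficiently large. We claim that on $\cG$, for all subnets,
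\begin{align}
\Psi(\cQ,\pi)&\le\Lambda b^{-n/2}&&\text{if }|\pi|\le n,\label{psi1}\\
\Psi(\cQ,\pi)&\le\Lambda b^{-(n+1)/2}&&\text{if }|\pi|\le n+1\text{ and }u,v\ne\emptyset.\label{psi2}
\end{align}
Lemma~\ref{terminal} applies when $|\pi|=n$ in the first case, and when $|\pi|=n+1$ in the second. Otherwise Lemma~\ref{recursion} bounds $b^{n/2}\Psi(\cQ,\pi)$ by $C\ell^3$ times a quantity of the same form with $n-|\pi|$ smaller by one. After at most $m$ such steps Lemma~\ref{terminal} applies. As $m\le2\ell$, the claim follows.

For $\cQ=\cP$ and the empty pattern, \eqref{psi1} covers the relevant boxes with $\sum_it_i\le\ell$. If $\sum_it_i>\ell$, choose $x'\ge x$ with $\sum_i(1-x_i')=\ell$. The box $[0,x')$ has volume at most $1/N$, and therefore
\begin{equation}\label{tiny}
|\Delta_{\cP}(\phi^x)|\le|\Delta_{\cP}(\phi^{x'})|+1/N.
\end{equation}
This completes the proof.
\end{proof}

\subsection{A Bound Below the Monte Carlo Order}

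\begin{theorem}\label{sharp}
There are absolute constants $c,C>0$ with the following property. Let $\cP$ be a scrambled $(0,m,d)$-net in base $b\ge d^7$, with $m\le c\log b/\log\log b$. Then for $0\le\tau\le\log N$,
\[
\Prob\bigg(D_N^*(\cP)\le C\,2^{-m/2}\sqrt{\frac{md+\tau}{N}}\bigg)\ge1-3e^{-\tau}.
\]
Moreover, $\E D_N^*(\cP)\le C\sqrt{m2^{-m}}\sqrt{d/N}$.
\end{theorem}

We will expose $\sigma_1,\dots,\sigma_d$ in turn. The extra factor $b^{-1/2}$ in \eqref{psi2} forces the conditional variances of the resulting martingales to be almost deterministic, simultaneously for all boxes. The proof uses the following lemma. For $s,s'\in[0,1]$ put
\[
\kappa(s,s')=\frac b{b-1}\big(\min\{s,s'\}-ss'\big).
\]

\begin{lemma}\label{quadratic}
Let $\sigma$ be a uniformly random permutation of $\Z_b$, and let $s,s'\in[0,1]$ be multiples of $1/b$. Put $\xi_a=\one\{\sigma(a)<bs\}-s$ and $\xi'_a=\one\{\sigma(a)<bs'\}-s'$. Let $w,w'\in\R^b$, $G\in\R^{b\times b}$ and $p\ge2$. With probability at least $1-(b+1)^2e^{-p}$,
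\[
\big|\langle w,\xi\rangle+\langle w',\xi'\rangle+\langle\xi,G\xi'\rangle-\kappa(s,s')\tr G\big|
\le Cp\,(\|w\|+\|w'\|+\|G\|_F).
\]
\end{lemma}

\begin{proof}
First replace the $\sigma(a)$ by independent uniform digits. Martingale differences satisfy $\|\sum_aY_a\|_{L^p}^2\le(p-1)\sum_a\|Y_a\|_{L^p}^2$, see \cite{Rio09}. Apply this once to the linear terms and to the centered diagonal of the quadratic term, and twice to each of the sums over $a<a'$ and over $a>a'$. The centered expression then has $L^p$-norm at most $Cp(\|w\|+\|w'\|+\|G\|_F)$. The mean of the quadratic term differs from $\kappa(s,s')\tr G$ by at most $|\tr G|/(4(b-1))\le\|G\|_F$. Markov's inequality gives the claim with exceptional probability $e^{-p}$.

The original law of $(\xi,\xi')$ arises by conditioning on $\sum_a\xi_a=\sum_a\xi'_a=0$. This prescribes that a trinomial vector equals its mean, which is integral and hence its most likely value. There are at most $(b+1)^2$ values, so the condition has probability at least $(b+1)^{-2}$.
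\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
We have $\ell\le\log^2b$. Given any absolute constant $C_2$, we can therefore choose $c$ so small that
\begin{equation}\label{small}
(C_2\ell^9)^m\le b^{1/50}.
\end{equation}
We take $C_2$ large. Then $b$ is large as well, and $\Lambda^2\le db^{1/50}\le b^{1/6}$. Put $\varepsilon=b^{-1/20}$ and $\Delta=\Delta_{\cP}$.

Let $X$ be the set of grid points with $\sum_it_i\le\ell$. By \eqref{round}, \eqref{psi1} and \eqref{tiny}, on $\cG$ we have
\begin{equation}\label{togrid}
D_N^*(\cP)\le\max_{x\in X}|\Delta(\phi^x)|+\frac{2d\Lambda}{\sqrt{bN}}+\frac1N
\le\max_{x\in X}|\Delta(\phi^x)|+\frac{3\cdot2^{-m/2}}{\sqrt N}.
\end{equation}
For $x\in X$ let $x^{(j)}=(x_1,\dots,x_j,1,\dots,1)\in X$. Since $0\le\kappa(s,s')\le2(1-ss')$, telescoping gives
\begin{equation}\label{kappa}
\sum_{j=1}^d\kappa(x_j,x_j')\prod_{i>j}x_ix_i'\le2\qquad\text{for }x,x'\in X.
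\end{equation}
For $u\subseteq[d]$, and $x,x'\in X$ equal to $1$ on $u$, define
\[
T_u(x)=\Big(\Delta\Big(\phi^x\prod_{i\in u}\psi_{i,a_i}\Big)\Big)_{a\in\Z_b^u},
\qquad W_u(x,x')=N\langle T_u(x),T_u(x')\rangle.
\]
On $\cG$, \eqref{psi1} gives $\|T_u(x)\|\le\Lambda/\sqrt N$ for $|u|\le m$. Let $\varepsilon_s$ be the maximum of $|W_u(x,x')-\E W_u(x,x')|$ over all such $u,x,x'$ with $|u|=s$, and let $\varepsilon_s=0$ for $s>d$.

\emph{Step 1: The level $s=m$.} Let $|u|=m$. The unscrambled first digits in the coordinates $u$ identify the points of $\cP$ with $\Z_b^u$. Let $F,F'$ be the functions on $\Z_b^u$ given by the values of $\phi^x-\int\phi^x$ and $\phi^{x'}-\int\phi^{x'}$ at these points. For $v\subseteq u$, the ANOVA component of $F$ belonging to $v$ is $b^{|v|}T_v(x)$. Orthogonality of the components gives
\[
\sum_{v\subseteq u}b^{|v|-m}W_v(x,x')=\frac1N\sum_aF(a)F'(a),
\]
and also $|W_u(x,x')|\le1$. The right-hand side is within $3D_N^*(\cP)$ of the constant $\int\phi^x\phi^{x'}-\int\phi^x\int\phi^{x'}$. On $\cG$ we have $D_N^*(\cP)\le2\Lambda/\sqrt N$, and the terms with $v\ne u$ contribute at most $2^m\Lambda^2/b$. As $\Prob(\cG^c)\le1/N$, it follows that
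\[
\varepsilon_m\le C2^m\Lambda^2/\sqrt b\qquad\text{on }\cG.
\]

\emph{Step 2: The levels $1\le s<m$.} Let $|u|=s$ and $j\notin u$. Let $M$ be the array $T_{u\cup\{j\}}(x^{(j-1)})$, viewed as a matrix whose columns are indexed by the digit of coordinate $j$. Let $\xi_a=\one\{\sigma_j(a)<bx_j\}-x_j$, and define $M',\xi'$ from $x'$ in the same way. By \eqref{expand} and $\sum_a\psi_{j,a}=0$,
\[
T_u(x^{(j)})=x_jT_u(x^{(j-1)})+M\xi.
\]
Hence
\[
\begin{split}
W_u(x^{(j)},x'^{(j)})={}&x_jx_j'W_u(x^{(j-1)},x'^{(j-1)})\\
&+\kappa(x_j,x_j')W_{u\cup\{j\}}(x^{(j-1)},x'^{(j-1)})+N\eta_j.
\end{split}
\]
Here $\eta_j$ is the expression of Lemma~\ref{quadratic} with
\[
w=x_j'M^\top T_u(x'^{(j-1)}),\qquad w'=x_jM'^\top T_u(x^{(j-1)}),\qquad G=M^\top M'.
\]
These data depend only on $\sigma_1,\dots,\sigma_{j-1}$. The matrix $\E\,\xi\xi'^\top$ is $\kappa(x_j,x_j')$ times the projection onto the vectors with sum zero, and the rows of $M$ and $M'$ have sum zero. Thus $\E\eta_j=0$.

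On $\cG$, \eqref{psi2} for the pattern $(u,\{j\},0)$ gives $\|M\|\le\Lambda/\sqrt{bN}$, and \eqref{psi1} gives $\|M\|_F\le\Lambda/\sqrt N$. The same holds for $M'$. So each of $\|w\|$, $\|w'\|$ and $\|G\|_F$ is at most $\Lambda^2/(N\sqrt b)$.

There are at most $2^dd(b+1)^{2d}$ choices of $(u,j,x,x')$. Lemma~\ref{quadratic} with $p=Cd\ell$ yields an event $\cG'\subseteq\cG$ of probability at least $1-2/N$ on which always $N|\eta_j|\le Cd\ell\Lambda^2/\sqrt b$.

Now unroll the recursion in $j$, starting from $T_u(x^{(0)})=0$, subtract its expectation, and use \eqref{kappa}. On $\cG'$ we obtain $\varepsilon_s\le2\varepsilon_{s+1}+Cd^2\ell\Lambda^2/\sqrt b$. Together with Step~1 and \eqref{small}, this gives
\begin{equation}\label{eps}
\varepsilon_1\le C4^md^2\ell\Lambda^2/\sqrt b\le d^3b^{1/50-1/2}\le\varepsilon\qquad\text{on }\cG'.
\end{equation}

\emph{Step 3: Increments.} Let $x,x'\in X$ and put
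\[
\delta(x,x')=\min\{\|\phi^x-\phi^{x'}\|_{L^1},\,2^{1-m}\}.
\]
The ANOVA components of $\phi^x$ of order at most $m$ are integrated exactly. The squared $L^2$-norm of the remaining part is
\[
\sum_{|u|>m}\ \prod_{i\in u}x_i(1-x_i)\prod_{i\notin u}x_i^2\le2^{-m-1}\prod_{i=1}^d(2x_i-x_i^2)\le2^{-m-1}.
\]
By \eqref{owen}, $Y=\Delta(\phi^x-\phi^{x'})$ therefore satisfies $\E Y^2\le e\,\delta(x,x')/N$.

Let $\E_j$ denote conditional expectation given $\sigma_1,\dots,\sigma_{j-1}$. We have $Y=\sum_jY_j$ with martingale differences $Y_j=\sum_ag_j(a,\sigma_j(a))$, where $g_j=g_j^x-g_j^{x'}$ and
\[
g_j^x(a,a')=T_{\{j\}}(x^{(j-1)})_a\,\big(\one\{a'<bx_j\}-x_j\big)\prod_{i>j}x_i.
\]
All row and column sums of $g_j$ vanish, so $\E_jY_j^2=(b-1)^{-1}\sum_{a,a'}g_j(a,a')^2$. Moreover,
\[
\frac N{b-1}\sum_{a,a'}g_j^x(a,a')g_j^{x'}(a,a')=\kappa(x_j,x_j')\,W_{\{j\}}(x^{(j-1)},x'^{(j-1)})\prod_{i>j}x_ix_i'.
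\]
The sum $V=\sum_j\E_jY_j^2$ has mean $\E Y^2$. By \eqref{kappa} and \eqref{eps},
\[
NV\le\omega:=e\,\delta(x,x')+8\varepsilon\qquad\text{on }\cG'.
\]
Applying \eqref{psi1} to the children of $\cP$ shows that, on $\cG$, the entries of $T_{\{j\}}(x^{(j-1)})$ are at most $2\Lambda/\sqrt{bN}$ in modulus. Hence $|g_j|\le R:=4\Lambda/\sqrt{bN}$ there.

The permanent inequality of \cite{CLL06} states that
\[
\E\prod_ah(a,\sigma(a))\le\prod_a\Big(\frac1b\sum_{a'}h(a,a')^2\Big)^{1/2}
\]
for nonnegative $h$. Take $h=e^{\theta g_j}$ and use $e^s\le1+s+s^2$ for $|s|\le1$. If $|g_j|\le R$ and $|\theta|\le1/(2R)$, we get $\E_je^{\theta Y_j}\le\exp(2\theta^2\E_jY_j^2)$.

The event that $|g_j|\le R$ is determined by $\sigma_1,\dots,\sigma_{j-1}$. Replacing $Y_j$ by zero off this event changes nothing on $\cG'$. Consequently $\E[e^{\theta Y-2\theta^2V}\one_{\cG'}]\le1$.

For $0<z\le\sqrt b$ we may take $\theta=\pm\sqrt{zN/\omega}$, because $\omega\ge8b^{-1/20}$, $\Lambda^2\le b^{1/6}$ and $b$ is large. This yields
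\begin{equation}\label{increment}
\Prob\Big(\cG'\cap\big\{|\Delta(\phi^x-\phi^{x'})|>C\sqrt{z(\delta(x,x')+\varepsilon)/N}\big\}\Big)\le2e^{-z}.
\end{equation}

\emph{Step 4: Chaining.} We finish by dyadic chaining, as in \cite{Ais11}. Let $k_1=\lceil\log_2(1/\varepsilon)\rceil$, so that $k_1\ge m$. For $m\le k\le k_1$ choose a maximal $2^{-k}$-separated set $\Gamma_k\subseteq X$ for the distance $\|\phi^x-\phi^{x'}\|_{L^1}$. It has at most $e^{Cdk}$ elements. Join $(1,\dots,1)$ to each $x\in X$ through points of $\Gamma_m,\dots,\Gamma_{k_1}$ nearest to $x$.

A link ending at level $k$ has $\delta+\varepsilon\le C2^{-k}$, and there are at most $e^{Cdk}$ such links. A final link has $\delta\le\varepsilon$, and there are at most $(b+1)^d$ of them. Apply \eqref{increment} with $z=C_3dk+\tau$ and $z=C_3d\log b+\tau$, respectively, where $C_3$ is a sufficiently large absolute constant. These values are at most $\sqrt b$, since $b$ is large. On $\cG'$, outside an event of probability $e^{-\tau}$,
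\[
\sqrt N\max_{x\in X}|\Delta(\phi^x)|\le C\sum_{k\ge m}\sqrt{2^{-k}(dk+\tau)}+C\sqrt{\varepsilon(d\log b+\tau)}.
\]
By \eqref{small} we have $\varepsilon\log b\le2^{-m}$, so the right-hand side is at most $C\sqrt{2^{-m}(md+\tau)}$. The first assertion follows from \eqref{togrid} and $2/N\le2e^{-\tau}$. For the second, integrate over $0\le\tau\le\ell$ and use $D_N^*(\cP)\le1$ on the remaining event, which has probability at most $3/N$.
\end{proof}

\section{Examples of Sampling Schemes That Violate the Monte Carlo Bound}\label{S4}

\subsection{Scrambled Digital Nets}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $\cP$ be a scrambled digital net over $\F_b$ with $N=b^m$ points and arbitrary quality parameter. Suppose $b\ge\log d$ and $m\le cd$. With probability at least $1-e^{-\sqrt{md}/8}$,
\[
D_N^*(\cP)\ge\frac{(c\log(d/m))^{m/2}}{2b\sqrt N}.
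\]
On this event the bound holds already for a projection onto $m+1$ coordinates.
\end{theorem}

We prepare the proof with two lemmas. Let $\mathbb A$ be an abelian group of order $b$, and let $\sigma:\mathbb A\to\Z_b$ be a uniformly random bijection. Put $h=\lfloor b/2\rfloor$ and, for a character $\chi$ of $\mathbb A$,
\begin{equation}\label{gdef}
g(a)=\one\{\sigma(a)<h\}-\frac hb,\qquad \widehat g(\chi)=\frac1b\sum_{a\in\mathbb A}g(a)\overline{\chi(a)}.
\end{equation}

\begin{lemma}\label{fourier}
If $\chi$ is nontrivial and $s$ is an integer with $1\le s\le b/48$, then
\[
\Prob\Big(|\widehat g(\chi)|\ge\tfrac1{14}\sqrt{s/b}\Big)\ge e^{-5s}.
\]
\end{lemma}

\begin{proof}
The function $z=\operatorname{Re}\chi$ has mean zero and mean square at least $1/2$. For $0\le k<h$ let $\delta_k=|z(\sigma^{-1}(k))-z(\sigma^{-1}(k+h))|$. Then $\delta_k^2\le4$ and $\E\delta_k^2\ge1$. Hence $\sum_k\delta_k^2\ge h/2$ with probability at least $1/7$.

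Condition on the unordered pairs $\{\sigma^{-1}(k),\sigma^{-1}(k+h)\}$, and suppose this event occurs. Then
\[
b\operatorname{Re}\widehat g(\chi)=z_0+\frac12\sum_k\epsilon_k\delta_k
\]
with a constant $z_0$ and independent random signs $\epsilon_k$. Since $h\ge b/3\ge16s$, we can greedily partition the indices into $s$ groups, each with $\sum\delta_k^2\ge h/(4s)$.

By the Paley--Zygmund inequality, with probability at least $3/32$ the sum of $\epsilon_k\delta_k$ over a group has a prescribed sign and modulus at least $\frac14\sqrt{h/s}$. Prescribe the sign of $z_0$ for all groups. Then $b|\widehat g(\chi)|\ge\sqrt{sh}/8\ge\sqrt{sb}/14$. The total probability is at least $\frac17(3/32)^s\ge e^{-5s}$.
\end{proof}

\begin{lemma}\label{select}
Let $(\sigma_i)_{i\in I}$ be finitely many independent random variables. For every $r$-element set $u\subseteq I$ and every $i\in u$, let $E_{i,u}$ be an event determined by $\sigma_i$ with $\Prob(E_{i,u})\ge\rho$. If $\rho|I|\ge2r$, then
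\[
\Prob\Big(\bigcup_u\bigcap_{i\in u}E_{i,u}\Big)\ge1-e^{-\rho|I|/8}.
\]
\end{lemma}

\begin{proof}
For one $i$ at a time, replace all the events $E_{i,u}$ by a single independent event of probability $\rho$. We claim that this does not increase the probability of the union.

Condition on the events belonging to the other indices. If some $u\not\ni i$ succeeds, both conditional probabilities are $1$. Otherwise, if no $u\ni i$ has all its other events, both are $0$. In the remaining case the old probability is at least $\rho$ and the new one equals $\rho$.

After all replacements, the union says that a binomial variable with parameters $|I|$ and $\rho$ is at least $r$. Chernoff's bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix a nontrivial additive character $\chi$ of $\F_b$. Define $g_i$ from $\sigma_i$ by \eqref{gdef}, and write $\widehat g_i(k)$ for its coefficient at the character $a\mapsto\chi(ka)$. Let $a_i(z)=\langle\mathbf c_i,z\rangle$.

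Every $u\subseteq[d]$ with $|u|=m+1$ contains a minimal set $v$ such that $(\mathbf c_i)_{i\in v}$ is linearly dependent. Fix such a set and a relation $\sum_{i\in v}k_i\mathbf c_i=0$ with all $k_i=k_i(u)\ne0$. Put $k_i(u)=1$ for $i\in u\setminus v$.

Let $j\in v$ and $v'=v\setminus\{j\}$. For uniform $z$, the digits $a_i(z)$, $i\in v'$, are independent and uniform. Therefore
\begin{equation}\label{dual}
\frac1N\sum_z\chi(k_ja_j(z))\prod_{i\in v'}g_i(a_i(z))=\prod_{i\in v'}\widehat g_i(k_i).
\end{equation}
The left-hand side equals $\Delta_{\cP}(F)$ for the function
\[
F(y)=\chi\big(k_j\sigma_j^{-1}(\lfloor by_j\rfloor)\big)\prod_{i\in v'}\big(\one\{y_i<h/b\}-h/b\big),
\]
whose integral is zero. This function is a linear combination of indicators of anchored boxes in the coordinates $v$. The moduli of the coefficients sum to at most $2b(3/2)^{|v'|}$. So the projection of $\cP$ onto $u$ has star discrepancy at least
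\begin{equation}\label{product}
\frac1{2b}\prod_{i\in v'}\tfrac23\,|\widehat g_i(k_i(u))|.
\end{equation}

Take $s=\lfloor\log(d/m)/48\rfloor$. If $c$ is small, then $1\le s\le b/48$ and $de^{-5s}\ge\sqrt{md}\ge2(m+1)$. By Lemmas~\ref{fourier} and~\ref{select}, with probability at least $1-e^{-\sqrt{md}/8}$ there is a set $u$ with
\[
|\widehat g_i(k_i(u))|\ge\tfrac1{14}\sqrt{s/b}\qquad\text{for all }i\in u.
\]
Since $|v'|\le m$, the quantity \eqref{product} is then at least $(2b)^{-1}(s/441)^{m/2}N^{-1/2}$.
\end{proof}

\subsection{Scrambled Halton Points}

Let $b_1<\dots<b_d$ be the first $d$ primes. Coordinate $i$ of the Halton sequence is written and scrambled in base $b_i$. The unscrambled first digit of point number $\nu\ge0$ is $\nu\bmod b_i$.

\begin{theorem}\label{halton}
There is an absolute constant $c>0$ with the following property. Let $\cP$ consist of the first $N$ points of the scrambled Halton sequence, and put $r=\lceil\log(2N)/\log(b_d/2)\rceil$. If $r\le cd$, then
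\[
\E D_N^*(\cP)\ge\frac{(c\log(d/r))^{r/2}}{\sqrt{b_dN}}.
\]
\end{theorem}

\begin{proof}
For small $c$ the hypothesis forces $d$ to be large. By the prime number theorem, $I=\{i\le d:b_i>b_d/2\}$ then has at least $d/3$ elements. Define $g_i$ by \eqref{gdef} on the integers modulo $b_i$. For $u\subseteq I$ with $|u|=r$, put
\[
S_u(n)=\frac1N\sum_{\nu=0}^{N-1}\prod_{i\in u}g_i(\nu+n).
\]
As in the previous proof, $|S_u(0)|\le(3/2)^rD_N^*(\cP)$.

Let $q=\prod_{i\in u}b_i\ge2N$. By the Chinese remainder theorem, $e^{2\pi\mathrm in/q}=\prod_{i\in u}\chi_{i,u}(n)$ with nontrivial characters $\chi_{i,u}$ modulo $b_i$. Taking the corresponding Fourier coefficient of $S_u$ gives
\[
\frac1q\sum_{n=0}^{q-1}|S_u(n)|\ge\frac{\sin(\pi N/q)}{N\sin(\pi/q)}\prod_{i\in u}|\widehat g_i(\chi_{i,u})|\ge\frac2\pi\prod_{i\in u}|\widehat g_i(\chi_{i,u})|.
\]
The law of $\max_u|S_u(n)|$ does not depend on $n$. Averaging over $n$ modulo $b_1\cdots b_d$, we obtain
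\[
\E D_N^*(\cP)\ge\frac2\pi\Big(\frac23\Big)^r\,\E\max_u\prod_{i\in u}|\widehat g_i(\chi_{i,u})|.
\]
Take $s=\lfloor\log(d/r)/48\rfloor$. By Lemmas~\ref{fourier} and~\ref{select}, the maximum is at least $(s/(196\,b_d))^{r/2}$ with probability at least $1/2$. Finally, $b_d^r\le2^rb_dN$ by the choice of $r$.
\end{proof}

\section{Relations to Monte Carlo Sampling and Negative Dependence}\label{S5}

\subsection{Scrambled Nets and Monte Carlo Sampling}

\begin{corollary}\label{transition}
For every $A\ge1$ there is a constant $C_A$ such that the following holds for all sufficiently large $d$. Let $\cP$ be a scrambled digital $(0,m,d)$-net in a base $d\le b\le d^A$, and put
\[
\varrho=\sqrt{N/d}\;\E D_N^*(\cP),\qquad m_*=\frac{\log d}{\log\log d}.
\]
\begin{itemize}
\item[(i)] If $b\ge d^7$ and $m\le cm_*$, then $\varrho\le C\sqrt{m2^{-m}}$.
\item[(ii)] If $C_Am_*\le m\le cd$, then $\varrho\ge2^m$. Moreover, $D_N^*(\cP)\ge2^m\sqrt{d/N}$ with probability at least $1-e^{-\sqrt{md}/8}$.
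\item[(iii)] If $b\ge d^2$ and $C_Am_*\le m\le(\log d)^A$, then $(\log d)^{m/4}\le\varrho\le(\log d)^{C_Am}$.
\end{itemize}
\end{corollary}

\begin{proof}
Statement (i) follows from Theorem~\ref{sharp}, and the upper bound in (iii) from Theorem~\ref{crude}. Let $c_0$ be the constant of Theorem~\ref{lower}. With probability at least $1-e^{-\sqrt{md}/8}\ge1/2$ we have
\[
\sqrt{N/d}\;D_N^*(\cP)\ge2K,\qquad K=(c_0\log(d/m))^{m/2}d^{-A-1}.
\]
If $12(A+1)m_*\le m\le\sqrt d$, then $K\ge(\log d)^{m/3}d^{-A-1}\ge(\log d)^{m/4}\ge2^m$. If $\sqrt d<m\le cd$, where $c\le c_0$ and $c_0\log(1/c)\ge16$, then $K\ge4^md^{-A-1}\ge2^m$.
\end{proof}

In particular, take the Faure net in the smallest prime base $b\ge d$, with $m=\lfloor cd\rfloor$. After scrambling it is pairwise negatively dependent and satisfies \eqref{owen}. Yet, except with probability exponentially small in $d$, its star discrepancy exceeds the MC order by a factor exponential in $d$.

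\subsection{Scrambled Nets and Negative Dependence}

Theorem~\ref{sharp} cannot be obtained from the bounds of \cite{GH21,WGH20}, which give the order $\sqrt{d/N}$ only when $\log\gamma=O(d)$.

\begin{proposition}\label{gamma}
Let $d>m\ge2$. If a scrambled digital $(0,m,d)$-net in base $b$ is $\mathcal C_0^d$-$\gamma$-negatively dependent, then
\[
\log\gamma\ge c^mN-(m+1)b.
\]
\end{proposition}

\begin{proof}
For $b<48$ the claim is trivial if $c\le1/48$. So let $b\ge48$, and use the notation from the proof of Theorem~\ref{lower} with $u=[m+1]$. Any $m$ of the vectors $\mathbf c_i$ are linearly independent, so $v=u$. By Lemma~\ref{fourier} with $s=\lfloor b/48\rfloor$, there are realizations of the $g_i$ with $|\widehat g_i(k_i)|\ge1/140$ for all $i\in u$.

By \eqref{dual}, the function
\[
a\mapsto\frac1N\sum_zg_j(a_j(z)+a)\prod_{i\in v'}g_i(a_i(z))
\]
on $\F_b$ has the Fourier coefficient $\prod_{i\in u}\widehat g_i(k_i)$ at $k_j$. After replacing $g_j$ by a suitable translate, we therefore have
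\[
\Big|\frac1N\sum_z\prod_{i\in u}g_i(a_i(z))\Big|\ge140^{-m-1}.
\]
Expanding the product, we find a fixed anchored box with $|\Delta_{\cP}(\phi^x)|\ge\delta:=210^{-m-1}$ whenever the scrambling produces these functions $g_i$. This happens with probability at least $2^{-(m+1)b}$. Now \eqref{hoeff} gives $2\gamma e^{-2N\delta^2}\ge2^{-(m+1)b}$, and the claim follows.
\end{proof}

Thus already in dimension $3$ no finite $\gamma$ serves all scrambled $(0,2,3)$-nets, although these nets satisfy \eqref{MC} for all large $b$ by Theorem~\ref{sharp}.

\end{document}
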